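\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\gr}{\mathcal{G}}
\newcommand{\states}{\mathcal{S}}
\newcommand{\actions}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A Converse to the Policy Improvement Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conservative Policy Iteration (CPI) and its deep variant slow down an actor by mixing its greedy policies. Many other devices give an actor memory, among them target policies, averaged critics, delays and momentum. In this paper, we ask which actors converge on every finite Markov Decision Process (MDP) when there is no approximation error, and we answer with a converse to the policy improvement theorem. Consider an actor that works state by state, solves bandits and can be reset, together with a critic that performs $2\le m<\infty$ evaluation steps per iteration. The scheme converges on every MDP if and only if each update improves the policy for the current critic. With exact evaluation, an actor with fading memory converges if and only if it improves after some fixed lag. With a one-step critic, we classify all fading-memory aggregations of greedy policies. Actors that fail these tests cycle forever on some MDP. As consequences, we obtain a sharp threshold for target policies and an impossibility theorem for self-play in turn-based games.
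\end{abstract}

\section{Introduction}

We study dynamic programming schemes that alternate between an actor, which updates a policy, and a critic, which evaluates it. In Value Iteration (VI), Policy Iteration (PI) and Modified Policy Iteration (MPI)~\cite{puterman}, the actor is greedy. In deep Reinforcement Learning (RL), it is usually slowed down for the sake of stability. CPI~\cite{kakade02} does this by mixing the current policy with the greedy one. Vieillard, Pietquin and Geist~\cite{dcpi} combined this mixture with an $m$-step critic to obtain Deep CPI (DCPI). They checked that convergence is preserved in the absence of errors, and pointed out that the relaxation of greediness is poorly understood.

The mixture is one choice among many. One can also evaluate a slowly moving copy of the actor~\cite{ddpg,td3}, average the last critics, work with stale ones, or add momentum. Which of these choices are safe? The usual tool is the policy improvement theorem~\cite{howard}: a policy that does better than $\pi$ on $q_\pi$, in every state, is better than $\pi$. Its hypothesis is normally seen as a convenience of the analysis. One would expect that an actor may sometimes move in the wrong direction, provided that it ends up following the critic.

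We show that this is false. Within very broad classes of actors, convergence on every MDP \emph{forces} improvement. A single wrong move that can be repeated, however small, can be amplified by some MDP into a permanent oscillation. This happens with tables, synchronous updates and no noise. Whether an algorithm converges on all MDPs can thus be decided by an inequality that involves only one state.

After setting notations, we define general actors and state our results (Sec.~\ref{sec:actor}). We apply them to mixtures and other common actors in Sec.~\ref{sec:choosing}, and compare with earlier work in Sec.~\ref{sec:related}. Complete proofs are given in the Appendix.

\section{Background and notations}

An MDP is a tuple $\{\states,\actions,P,r,\gamma\}$, with a finite state space $\states$, a transition kernel $P$, a reward $r\in\R^{\states\times\actions}$ and a discount factor $\gamma\in(0,1)$. The action set $\actions=\{1,\dots,|\actions|\}$ is fixed throughout, with $|\actions|\ge2$. For a policy $\pi$ and $q\in\R^{\states\times\actions}$, we write $\ip{\pi}{q}(s)=\sum_a\pi(a|s)q(s,a)$. The Bellman operators are
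\[
T_\pi q=r+\gamma P\ip{\pi}{q},\qquad T_\star q=r+\gamma P\max_a q(\cdot,a).
\]
They are $\gamma$-contractions in supremum norm, with fixed points $q_\pi$ and $q_\star$. We set $v_\pi=\ip{\pi}{q_\pi}$, $v_\star=\max_a q_\star(\cdot,a)$ and $T_\pi^\infty q=q_\pi$, and we write $P_\pi$ for the state kernel induced by $\pi$.

For $u\in\R^\actions$, the greedy action $\gr u$ is the first maximizer of $u$. The unit vector $e_a\in\R^\actions$ also denotes the distribution concentrated on $a$, and we abbreviate $e=e_1$.

\section{Relaxing the actor}\label{sec:actor}

Without errors and with a constant rate $\alpha$, the scheme of~\cite{dcpi} is
\[
\pi_{k+1}(\cdot|s)=(1-\alpha)\pi_k(\cdot|s)+\alpha\, e_{\gr q_k(s,\cdot)},\qquad q_{k+1}=T^m_{\pi_{k+1}}q_k .
\]
In this section we keep its critic, and replace its mixture by an arbitrary rule.

\subsection{From mixtures to general actors}

\paragraph{Actors} An \emph{actor} has a set $\Theta$ of internal states, an update $\Phi:\Theta\times\R^\actions\to\Theta$, and a read-out $\pi:\Theta\to\Delta_\actions$. A \emph{trajectory} is a sequence with $\theta_{k+1}=\Phi(\theta_k,u_k)$. We call the $u_k$ its inputs, and write $\pi_k=\pi(\theta_k)$ and $g_k=\gr u_k$. A \emph{loop} of length $N$ is a trajectory whose internal states and inputs are $N$-periodic. We assume no continuity, but we always require two properties.
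\begin{itemize}
\item The actor only uses advantages: $\Phi(\theta,u+c\mathbf 1)=\Phi(\theta,u)$ for all $c\in\R$.
\item The actor is \emph{consistent}: on every trajectory with $u_k\to u$, we have $\ip{\pi_k}{u}\to\max_a u(a)$.
\end{itemize}
One copy of the actor runs in each state. For $m\in\{1,2,\dots,\infty\}$, this gives the scheme
\begin{equation}\label{eq:scheme}
\begin{cases}
\theta_{k+1}(s)=\Phi\big(\theta_k(s),q_k(s,\cdot)\big),\quad \pi_{k+1}(\cdot|s)=\pi(\theta_{k+1}(s)),\\
q_{k+1}=T^m_{\pi_{k+1}}q_k .
\end{cases}
\end{equation}
The actor is \emph{sound} for $m$ if $v_{\pi_k}\to v_\star$ on every MDP and from every $(\theta_0,q_0)$. It \emph{cycles} if, for every $\gamma$ close enough to $1$, there are an MDP and an initial condition for which $q_k$ and $v_{\pi_k}$ are periodic, $q_k$ is not constant, and each period contains a suboptimal policy.

\paragraph{Improvement} An actor \emph{improves with lag $d\ge1$} if, on every trajectory,
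\begin{equation}\label{eq:improve}
\ip{\pi_{k+d}}{u_k}\ \ge\ \ip{\pi_k}{u_k}.
\end{equation}
For $d=1$, this is the hypothesis of the policy improvement theorem.

\paragraph{Forgetting} An actor could make one wrong move at initialization and be greedy afterwards. A converse therefore needs an assumption saying that what happens once can happen again.

We call an actor \emph{resettable} if the following holds for every internal state $\theta$, all inputs $u_0,\dots,u_{l-1}$ and every $\varepsilon>0$. There is an $L\ge1$ such that, for every $N\ge l+L$ and all further inputs $u_l,\dots,u_{N-L-1}$, some loop of length $N$ begins with the inputs $u_0,\dots,u_{N-L-1}$, and its policies $\pi_0,\dots,\pi_l$ are within $\varepsilon$ of those obtained from $\theta$. In words, $L$ well chosen inputs close a trajectory. This holds, for instance, if any internal state can be driven to any other in exactly $L$ steps.

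An actor has \emph{fading memory} if $\Theta$ is the set of all pasts $(u_{k-1},u_{k-2},\dots)$, each entry being taken up to an additive constant, and if
\[
\omega(L)=\sup\big\{\|\pi(\theta)-\pi(\theta')\|_1:\ \theta,\theta'\text{ share their $L$ latest entries}\big\}
\]
tends to $0$ as $L\to\infty$. This includes every consistent function of a bounded number of recent critics. Such an actor is resettable: append the $L$ latest entries of $\theta$, and repeat periodically. It is \emph{greedy-based} if, in addition, $\pi_k$ depends only on $g_{k-1},g_{k-2},\dots$, possibly in a nonlinear way.

\subsection{Improvement is necessary}

For the critics that lie strictly between VI and PI, the classic condition is exactly the right one.

\begin{theorem}\label{th:mpi}
Let $2\le m<\infty$. A resettable actor is sound if and only if it improves with lag $1$. Otherwise, it cycles.
\end{theorem}

An exact critic has no memory of its own, so one can interleave $d$ independent runs of a sound actor. For actors with fading memory, allowing such a lag is the only change needed.

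\begin{theorem}\label{th:pi}
Let $m=\infty$. An actor with fading memory is sound if and only if it improves with some lag $d\ge1$. Otherwise, it cycles.
\end{theorem}

In particular, if such an actor converges on every MDP, then there is a single $d$ such that $v_{\pi_{k+d}}\ge v_{\pi_k}$ on every MDP, in every state and for all $k\ge1$.

DCPI is implemented with $m=1$. In this case $\pi_{k+1}$ is applied only to the critic $q_k$ from which it was computed, and the criterion takes another form.

\begin{theorem}\label{th:vi}
Let $m=1$. A greedy-based actor is sound if and only if there is a $d\ge1$ such that, on every trajectory,
\begin{equation}\label{eq:exchange}
\pi_{k+d+1}(a)\le\pi_{k+1}(a)\quad\text{for all } a\notin\{g_k,g_{k+d}\}.
\end{equation}
Otherwise, it cycles.
\end{theorem}

For greedy-based actors and finite $m$, the failure does not depend on a special initialization, and small errors do not remove it.

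\begin{proposition}\label{prop:cold}
Let $m<\infty$, and consider a greedy-based actor that is not sound. There are an MDP and $\epsilon>0$ such that $\limsup_k\|v_\star-v_{\pi_k}\|_\infty>0$ from $q_0=0$ and every $\theta_0$, even if arbitrary errors of supremum norm at most $\epsilon$ are added to $q_1,q_2,\dots$
\end{proposition}

The same proofs apply to self-play. In a turn-based zero-sum game, each state belongs to a maximizer or to a minimizer. We run Eq.~\eqref{eq:scheme} with one actor, fed with $q_k$, in the states of the first player, and a possibly different actor, fed with $-q_k$, in those of the second. Here, no choice of actors works on all games.

\begin{theorem}\label{th:games}
Take any two resettable actors and $2\le m<\infty$, or any two actors with fading memory and $m=\infty$. There are a finite discounted turn-based zero-sum game and an initial condition for which $q_k$ is periodic and not constant.
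\end{theorem}

\subsection{Insights on the proof}

Consider one state along a periodic run, with action values $u_t$ and value $y_t$. Convergence proofs rest on a maximum principle: $y$ cannot decrease more than some action value does. More generally, let $\psi$ be nonzero weights on the period, with zero sum. We may ask whether the actor always guarantees
\[
\sum_t\psi_t\,y_t\ \le\ \max_a\sum_t\psi_t\,u_t(a).
\]
Our main tool, Lemma~\ref{lem:lift}, says that a sound actor must satisfy such a principle for each period length. Indeed, take a large Euclidean ball of periodic signals. If the principle fails for $\psi$, then near the boundary point in direction $\psi$, one state turns action values that are inside the ball into a value that is outside. If this happens in all directions, the convex hull of finitely many of these values contains the ball, with room to spare. The convex weights are transition probabilities, and the spare room pays for the discount. Each state then receives exactly the signals that it needs, and the oscillation sustains itself.

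It remains to identify the possible $\psi$. By sending opposite impulses at two times, we reduce them to differences between two times, which gives Eqs.~\eqref{eq:improve} and~\eqref{eq:exchange}.

\section{Choosing the mixture}\label{sec:choosing}

We now apply these results, starting with the mixtures
\begin{equation}\label{eq:mixture}
\pi_{k+1}=\sum_{j\ge0}w_j\,e_{g_{k-j}},\qquad w_j\ge0,\quad\sum_jw_j=1 .
\end{equation}

\begin{corollary}\label{cor:mix}
The mixture~\eqref{eq:mixture} is sound exactly in the following cases, and cycles otherwise.
\begin{itemize}
\item For $m=1$: for some $d\ge1$, $w$ is supported on $\{0,d,2d,\dots\}$ and $w_d\ge w_{2d}\ge\cdots$.
\item For $2\le m<\infty$: $w_0\ge w_1\ge w_2\ge\cdots$.
\item For $m=\infty$: for some $d\ge1$, $w$ is supported on $\{d-1,2d-1,\dots\}$ and $w_{d-1}\ge w_{2d-1}\ge\cdots$.
\end{itemize}
\end{corollary}

\paragraph{CPI and sliding windows} CPI has weights $w_j=\alpha(1-\alpha)^j$, and it is sound for every $m$. So is the uniform mixture of the last $M$ greedy policies.

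\paragraph{Target policies} Suppose that an online policy follows CPI with rate $\alpha$, and that the critic evaluates a Polyak average of it with rate $\tau$, where $\alpha,\tau\in(0,1)$:
\[
\tilde\pi_{k+1}=(1-\alpha)\tilde\pi_k+\alpha e_{g_k},\qquad \pi_{k+1}=(1-\tau)\pi_k+\tau\tilde\pi_{k+1}.
\]
This is a tabular counterpart of the target actor of~\cite{ddpg,td3}. With $x=1-\alpha$ and $z=1-\tau$, the weights are $w_j=\alpha\tau\sum_{i=0}^jx^iz^{j-i}$. They are positive, so only $d=1$ is possible. The ratio $w_{j+1}/w_j$ decreases, because $w_j^2-w_{j-1}w_{j+1}=(\alpha\tau)^2(xz)^j$. For $2\le m\le\infty$, the scheme is therefore sound if and only if $w_1\le w_0$, that is
\[
\alpha+\tau\ge1 .
\]
For $m=1$ the condition is $x^2+xz+z^2\le x+z$, or $\alpha\ge1/3$ when the rates are equal. One averaging is safe at any rate, but two slow averagings in a row are not, even with an exact critic.

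\paragraph{Stale critics} Suppose that CPI receives its greedy policies $\ell\ge1$ iterations late. If $\alpha<1$, it is sound only when $m=1$ and $\ell=1$. If $\alpha=1$, any constant delay is harmless for VI and for PI, yet it makes MPI cycle for every $2\le m<\infty$.

\paragraph{Averaged critics} Let $\pi_{k+1}$ be greedy for $u_k+\dots+u_{k-M+1}$, with $M\ge2$. Take $u_0=e$, $u_{-M}=2Me$, and $u_k=-2e$ at other times. Then $\pi_0(1)=1$ and $\pi_d(1)=0$ for all $d\ge1$, so Eq.~\eqref{eq:improve} fails for every lag. This actor cycles for all $2\le m\le\infty$. In contrast, PI with an exponential average of the critics converges~\cite{nanda}.

\paragraph{Momentum} Natural policy gradient~\cite{kakade01} with heavy-ball momentum sets $\pi_k=\operatorname{softmax}(x_k)$ and
\[
x_{k+1}=x_k+\beta(x_k-x_{k-1})+\eta u_k,\qquad \beta\in[0,1),\ \eta>0,
\]
the logits being taken up to a constant. It is consistent, since $u_k\to u$ implies $x_{k+1}-x_k\to\eta u/(1-\beta)$. It is resettable, since two inputs lead from any internal state to any other. It improves with lag $1$ if $\beta=0$. If $\beta>0$, the choice $x_k-x_{k-1}=e$ and $u_k=-\beta e/(2\eta)$ violates Eq.~\eqref{eq:improve} for $d=1$. For $2\le m<\infty$, the method is thus sound at every step size without momentum, and cycles at every step size with any positive momentum.

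\section{Related work and discussion}\label{sec:related}

Sufficient conditions for convergence are known for MPI~\cite{puterman,scherrer}, for its conservative and regularized versions~\cite{dcpi,geist}, and for larger families such as mirror learning~\cite{kuba} and doubly smoothed PI~\cite{nanda}. The ``if'' part of Theorem~\ref{th:mpi} is the usual monotonicity argument behind such results. The closest work is that of Oren et al.~\cite{oren}. They show that improvement alone does not ensure convergence, and give necessary conditions and sufficient conditions for improving operators in finite horizon. Our consistency assumption is the limit condition of their ``limit-sufficient'' operators. These works start from actors that improve. To our knowledge, the necessity of improvement has not been established before for a general class of actors.

Known oscillations of PI come from function approximation~\cite{bertsekas}, from asynchronous updates~\cite{williams}, or from nonuniform sampling~\cite{chen}. Ours come from the memory of the actor alone. In zero-sum games, simultaneous greedy PI is known to cycle~\cite{vanderwal,condon}, and Theorem~\ref{th:games} shows that no actors with fading memory repair it. The idea of prescribing a cycle first, and then building a problem that produces it, is used in convex optimization, notably for the heavy-ball method~\cite{goujaud}.

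Our results have limits. The counterexamples are obtained by compactness. Their size, reward scale and discount factor depend on the actor, and we do not bound them. They are compatible with convergence under step sizes that are tuned to the MDP or that vanish. We do not treat updates that couple the states, such as the global adaptive rates of~\cite{dcpi}, nor Polyak averaging of the critic. Finally, we do not know how far Theorem~\ref{th:pi} extends beyond fading memory, or Theorem~\ref{th:vi} beyond greedy-based actors.

\section{Conclusion}

We determined, for broad classes of actors, which relaxations of greediness keep dynamic programming convergent on every MDP. They are those that improve the policy, in a sense that depends on the number of evaluation steps. The mixture of CPI passes this test at every rate, while slow target policies and sliding averages of critics can fail it even with exact evaluation. A natural next step is to find, for a given actor, the smallest discount factor and number of states at which a cycle appears.

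\appendix

\section{From one state to an MDP}

We first unroll the evaluation. For finite $m$, \emph{block} $k$ is the set of times $\{mk,\dots,mk+m-1\}$. Set $Q_{mk}=q_k$ and, for $t$ in block $k$,
\begin{equation}\label{eq:unroll}
V_t=\ip{\pi_{k+1}}{Q_t},\qquad Q_{t+1}=r+\gamma PV_t .
\end{equation}
The actor sees only the times $mk$, which we call \emph{observed}. The other times are \emph{hidden}. For $m=\infty$ and $k\ge1$, set $Q_k=q_k$, so that
\begin{equation}\label{eq:unrollinf}
V_k=\ip{\pi_k}{Q_k},\qquad Q_k=r+\gamma PV_k .
\end{equation}

Fix $N\ge2$. Let $n=mN$ if $m<\infty$, and $n=N$ if $m=\infty$. A \emph{probe} is a pair $(u,y)$, with $u_t\in\R^\actions$ and $y_t\in\R$ for $t\in\Z_n$, built from a loop of length $N$ as follows.
\begin{itemize}
\item If $m<\infty$, then $u_{mk}$ is the $k$-th input of the loop, $u_t$ is arbitrary at hidden times, and $y_t=\ip{\pi_{k+1}}{u_t}$ on block $k$.
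\item If $m=\infty$, then $u_k$ is the $k$-th input of the loop and $y_k=\ip{\pi_k}{u_k}$.
\end{itemize}
We view $y$ and each $u(a)$ as vectors of $\R^{\Z_n}$, with scalar product ``$\cdot$'' and Euclidean norm $|\cdot|$. As the actor only uses advantages, adding the same vector to $y$ and to every $u(a)$ gives another probe.

Let $H\subset\R^{\Z_n}$ be the subspace of vectors with zero sum, and $\Pi$ the orthogonal projection onto $H$. Let $S$ be the delay $(Sz)_t=z_{t-1}$ if $m<\infty$, and the identity if $m=\infty$. It is an isometry that preserves $H$, and $S^n=I$. A probe \emph{beats} $\psi\in H$ if
\[
\psi\cdot y>\max_a\ \psi\cdot u(a).
\]

\begin{lemma}\label{lem:lift}
Suppose that, for some $N\ge2$ and every $\psi\in H\setminus\{0\}$, some probe beats some $S^j\psi$. Then the actor cycles.
\end{lemma}

\begin{proof}
\emph{Expanding a ball.} Let $\varphi$ be a unit vector of $H$, and let $(u,y)$ beat $\psi=S^j\varphi$. After adding a multiple of $\psi$ to the probe, there is a $c>0$ such that
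\[
S^j\varphi\cdot u(a)<-c\ \text{ for all }a,\qquad S^j\varphi\cdot y>0 .
\]
For fixed $(u,y,j,c)$, these conditions are open in $\varphi$. Finitely many such tuples therefore serve the whole unit sphere. Let $c$ be the smallest of their constants, let $C$ bound all their norms $|\Pi u(a)|$, and fix $R>C^2/(2c)$. For each unit $\varphi$, add $RS^j\varphi$ to a probe that serves it. The new probe satisfies
\[
|\Pi u(a)|^2\le R^2-2Rc+C^2<R^2\ \text{ for all }a,\qquad \varphi\cdot S^{-j}y>R .
\]
Using compactness again, we obtain finitely many probes $(u^i,y^i)$ such that
\begin{equation}\label{eq:ball}
|\Pi u^i(a)|\le R\ \text{ for all }i,a,\qquad R':=\min_{\varphi\in H,\,|\varphi|=1}\ \max_{i,j}\ \varphi\cdot S^jy^i>R .
\end{equation}

\emph{Building the MDP.} Let $\delta\in(0,1]$ and $\kappa=\delta/(1-(1-\delta)\gamma^n)$. The choice $\delta=1$ suffices here, and small $\delta$ will be used for Proposition~\ref{prop:cold}. Take any $\gamma<1$ such that
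\begin{equation}\label{eq:gamma}
\kappa\gamma^{n+1}R'\ge R,
\end{equation}
which holds for all $\gamma$ close to $1$. For each $i$, create a \emph{decision state} $(i,0)$ and \emph{relay states} $(i,1),\dots,(i,n)$. In a relay state, all actions have reward $0$ and the same transition. For $j\ge2$, state $(i,j)$ leads to $(i,j-1)$. State $(i,1)$ leads to $(i,0)$ with probability $\delta$, and to $(i,n)$ otherwise. Attach to the states the signals
\[
z^{(i,0)}=y^i,\qquad z^{(i,j)}=\kappa(\gamma S)^jy^i\quad(1\le j\le n).
\]
As $S^n=I$ and $\kappa=\delta+(1-\delta)\kappa\gamma^n$, every relay state $s$ satisfies $z^s=\gamma S\sum_{s'}P(s'|s,a)z^{s'}$.

By Eqs.~\eqref{eq:ball} and~\eqref{eq:gamma}, for every unit $\varphi\in H$, some relay state $s$ has $\varphi\cdot\gamma Sz^s\ge R$. By separation, the convex hull of the points $\Pi\gamma Sz^s$, over relay states $s$, contains the ball of radius $R$ in $H$. In particular it contains each $\Pi u^i(a)$. So there are a distribution $P(\cdot|(i,0),a)$ on relay states and a number $r((i,0),a)$ such that
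\[
u^i(a)=r((i,0),a)\mathbf 1+\gamma S\sum_{s'}P(s'|(i,0),a)\,z^{s'} .
\]
This completes the definition of the MDP.

\emph{The periodic run.} Let $V_t(s)=z^s_t$. Let $Q_t(s,\cdot)=u^i_t$ if $s=(i,0)$, and $Q_t(s,\cdot)=z^s_t\mathbf 1$ if $s$ is a relay state. Let the actor in $(i,0)$ follow the loop of the $i$-th probe. The policy in relay states has no effect. By construction, Eq.~\eqref{eq:unroll} or Eq.~\eqref{eq:unrollinf} holds at all times. We have thus obtained a run of~\eqref{eq:scheme} in which $q_k$ and $v_{\pi_k}$ are periodic.

Since $R'>0$, some $y^i$ is not constant, and $Q_t$ is not constant in the corresponding relay states. If $q_k$ were a constant $q$, then $q=T^m_{\pi_k}q$ would give $q=q_{\pi_k}$ for all $k$, and hence $Q_t=q$ for all $t$. So $q_k$ is not constant. If all the $\pi_k$ were optimal, $q_\star$ would be the fixed point of every $T_{\pi_k}$, and $q_k$ would converge to it. So some $\pi_k$ is suboptimal.
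\end{proof}

\section{Necessity}\label{app:nec}

In each case we assume that the criterion fails, and check the hypothesis of Lemma~\ref{lem:lift}. We will use the following consequence of consistency. Feed $-e$ to the actor until $\pi(1)<1/2$, call this time $0$, and feed $e$ from then on. As $\pi_k(1)\to1$,
\begin{equation}\label{eq:rise}
\text{for each }d\ge1\text{ there is a }k\ge0\text{ with }\pi_{k+d}(1)>\pi_k(1)\text{ and }u_k=\dots=u_{k+d-1}=e .
\end{equation}
Consistency also implies that an actor with fading memory is greedy on a constant past.

\subsection{Partial evaluation (Theorem~\ref{th:mpi})}\label{app:mpi}

Write $p_k=\pi_{k+1}(1)$ for the probability of action $1$ in block $k$. Apply resettability to the single step given by Eq.~\eqref{eq:rise} with $d=1$. We obtain $L\ge1$ and, for every $N>L$,
\begin{itemize}
\item[(a)] a loop with input $e$ in block $0$, input $-e$ in blocks $1,\dots,N-L-1$, and $p_0>p_{-1}$.
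\end{itemize}
Apply it again to the segments given by Eq.~\eqref{eq:rise} with $d\le L$, and to a step that violates Eq.~\eqref{eq:improve} with lag $1$. After rotation we obtain, for all large $N$,
\begin{itemize}
\item[(b)] for each $1\le d\le L$, a loop with input $e$ in block $0$ and $p_0>p_{-d}$;
\item[(c)] a loop with $\ip{\pi_1}{u_0}<\ip{\pi_0}{u_0}$.
\end{itemize}
Fix a large prime $N$, and let $\psi\in H\setminus\{0\}$.

\emph{Two hidden times.} Suppose that, after a shift, the support of $\psi$ contains hidden times $t,t'$ in different blocks $k,k'$. In loop (a), $p$ is not constant. As $k'-k$ generates $\Z_N$, some rotation of this loop has $p_k\ne p_{k'}$. Set $u_t=Xe/\psi_t$, $u_{t'}=-Xe/\psi_{t'}$, and $u=0$ at the other hidden times. Then $\psi\cdot u(a)$ does not depend on $X$, while $\psi\cdot y$ equals $X(p_k-p_{k'})$ plus a constant. A suitable $X\in\R$ gives a probe that beats $\psi$.

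\emph{The remaining vectors.} Suppose that no such shift exists. If $m=2$, two support points of equal parity could both be moved to odd times, which lie in different blocks. So the support consists of two points at odd distance. If $m\ge3$, consider two support points at cyclic distance $D$, with $2\le D\le n/2$. Move them to $(m-1,m-1+D)$ if $D\not\equiv1\pmod m$, and to $(m-2,m-2+D)$ otherwise. Both are then hidden and in different blocks, which is excluded. So the support consists of two adjacent points.

In both cases, up to a positive factor, $\psi$ equals $+1$ at some time, $-1$ at $D$ steps later, and $0$ elsewhere. Here $D\in\Z_n$ is odd if $m=2$, and $D=\pm1$ if $m\ge3$. To beat a shift of $\psi$, it suffices to find a probe and a time $t$ with
\[
u_t=u_{t+D}\quad\text{and}\quad y_t>y_{t+D}.
\]

If $D=1$, use loop (c) and set $u_{-1}=u_0$ at the hidden time $-1$. Then $y_{-1}=\ip{\pi_0}{u_0}>y_0$.

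If $D\ne1$, time $D$ is hidden and lies in a block $k\in\{1,\dots,N-1\}$, with $k=N-1$ if $D=-1$. Use loop (b) with $d=N-k$ if $k\ge N-L$, and loop (a) otherwise. If $p_0>p_k$, set $u_D=e=u_0$, which gives $y_0>y_D$. If not, we are using loop (a), and $m=2$. Then $u_{D-1}=u_{2k}=-e$ and $p_k\ge p_0>p_{-1}$. Setting $u_{-1}=-e$ gives $y_{-1}=-p_{-1}>-p_k=y_{D-1}$. \qed

\subsection{Exact evaluation (Theorem~\ref{th:pi})}\label{app:pi}

With fading memory, every periodic input defines a loop. Choose $L\ge1$ with $\omega(L)<1/3$. Whatever the earlier past, $L$ inputs $e$ lead to $\pi(1)>2/3$, and $L$ inputs $-e$ lead to $\pi(1)<1/3$.

For each $1\le d\le2L$, fix two input sequences, on which $\ip{\pi_d-\pi_0}{u_0}$ is respectively positive and negative. The first exists by Eq.~\eqref{eq:rise}, and the second because the actor improves with no lag. Choose $M$ such that none of these finitely many signs depends on the inputs before time $-M$. Take $N>M+2L+1$, and let $\psi\in H\setminus\{0\}$.

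Suppose that the support contains times $t,t'$ at cyclic distance more than $L$. Feed $e$ at the $L$ times before $t$, and $-e$ at the $L$ times before $t'$. Set $u_t=Xe/\psi_t$, $u_{t'}=-Xe/\psi_{t'}$, and $u=0$ elsewhere. Then $\psi\cdot u(a)$ does not depend on $X$, while $\psi\cdot y\ge X/3-\|\psi\|_1$ for $X>0$. For large $X$, this probe beats $\psi$.

Otherwise, the support lies in an arc of $2L+1$ consecutive times. It has at least two points, and we call $t$ and $t+d$ the first two, so that $d\le2L$. Take the sequence for which $\ip{\pi_d-\pi_0}{u_0}$ has the sign of $-\psi_t$. Copy its inputs at times $-M,\dots,d-1$ to the times $t-M,\dots,t+d-1$. Among these times, only $t$ is in the support. Set $u_{t+d}=-(\psi_t/\psi_{t+d})u_t$, and $u=0$ elsewhere. Then
\[
\psi\cdot u(a)=0\ \text{ for all }a,\qquad \psi\cdot y=-\psi_t\ip{\pi_{t+d}-\pi_t}{u_t}>0,
\]
so this probe beats $\psi$. \qed

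\subsection{One-step evaluation (Theorem~\ref{th:vi})}

Write $\rho_k=\pi_{k+1}$, which is a function of $g_k,g_{k-1},\dots$ We claim that, for large $N$ and every $D\in\{1,\dots,N-1\}$, there are an $N$-periodic sequence $g$ and an action $a$ with
\begin{equation}\label{eq:witness}
a\notin\{g_0,g_D\},\qquad\rho_D(a)>\rho_0(a).
\end{equation}
As Eq.~\eqref{eq:exchange} fails for $d=1$, some past $h$, with latest greedy action $b$, gives probability $c>0$ to an action $a\ne b$. Choose $L\ge1$ with $\omega(L)<c/2$. There are three cases.
\begin{itemize}
\item If $L\le D\le N-L$, put the $L$ latest entries of $h$ at times $D-L+1,\dots,D$, and put $b$ elsewhere. Then $\rho_D(a)>c/2>\rho_0(a)$.
\item If $D<L$, take a sequence that violates Eq.~\eqref{eq:exchange} with $d=D$.
\item If $d=N-D<L$, let $h$ end at time $0$ and continue it with $b$ forever. As $\rho_0(a)=c$ and $\rho_k(a)\to0$, some $j\ge1$ has $\rho_{(j-1)d}(a)>\rho_{jd}(a)$. Take $jd$ as the new origin, and note that $-d\equiv D\pmod N$.
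\end{itemize}
The last two cases involve finitely many sequences, independent of $N$. For large $N$, their strict inequalities survive when we keep a long window and extend it periodically. This proves the claim.

Let $\psi\in H\setminus\{0\}$. After a shift, $\psi_0>0>\psi_D$ for some $D$. Take $g$ and $a$ from Eq.~\eqref{eq:witness}. Set $u_k=e_{g_k}$ for all $k$, and then subtract $Xe_a/|\psi_k|$ at $k=0$ and $k=D$, with $X>0$. This changes neither the greedy actions nor $\sum_k\psi_ku_k$. It increases $\psi\cdot y$ by $X(\rho_D(a)-\rho_0(a))$. For large $X$, the probe beats $\psi$. \qed

\subsection{Self-play (Theorem~\ref{th:games})}

If $(u,y)$ is a probe of the second actor that beats $-\psi$, then $(-u,-y)$ describes a state of the minimizer, and it beats $\psi$. The proof of Lemma~\ref{lem:lift}, up to the conclusion that $q_k$ is periodic and not constant, applies with both kinds of probes: we give each decision state to the player who supplied its probe. So it suffices that, for each $\psi\ne0$, the first actor beats a shift of $\psi$ or the second beats a shift of $-\psi$. We choose $L$, $M$ and $N$ large enough for both actors.

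For finite $m$, Sec.~\ref{app:mpi} used the failure of improvement only for the two-point vectors with $D=1$. The opposite of such a vector has $D=-1$, and any resettable actor beats one of its shifts. For $m=\infty$, Sec.~\ref{app:pi} used the failure of improvement only when the support lies in a short arc and the first entry is positive. The opposite vector has a negative first entry, and any actor with fading memory beats it. \qed

\section{Sufficiency}

We prove the ``if'' parts of Theorems~\ref{th:mpi}, \ref{th:pi} and~\ref{th:vi} together. Fix a run and a state $s$, and write $u_t=Q_t(s,\cdot)$ and $y_t=V_t(s)$. We first show that, for some $D\ge1$ independent of $s$ and all $t\ge1$,
\begin{equation}\label{eq:compare}
y_{t+D}-y_t\ \ge\ \min_a\big(u_{t+D}(a)-u_t(a)\big).
\end{equation}
\begin{itemize}
\item In Theorem~\ref{th:mpi}, take $D=1$. Inside a block the policy is constant, and the inequality is clear. If $t+1=mk$, then $y_{t+1}=\ip{\pi_{k+1}}{u_{mk}}\ge\ip{\pi_k}{u_{t+1}}$, while $y_t=\ip{\pi_k}{u_t}$.
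\item In Theorem~\ref{th:pi}, take $D=d$. Eq.~\eqref{eq:improve} gives $y_{k+d}-y_k\ge\ip{\pi_{k+d}}{u_{k+d}-u_k}$.
\item In Theorem~\ref{th:vi}, take $D=d$. Let $\lambda$ be obtained from $\pi_{k+d+1}$ by moving the mass of $g_{k+d}$ to $g_k$. Then $y_{k+d}\ge\ip{\lambda}{u_{k+d}}$. By Eq.~\eqref{eq:exchange}, $\lambda(a)\le\pi_{k+1}(a)$ for all $a\ne g_k$, so $\ip{\lambda}{u_k}\ge y_k$. Hence $y_{k+d}-y_k\ge\ip{\lambda}{u_{k+d}-u_k}$.
\end{itemize}

Let $b_t=\|(Q_t-Q_{t+D})_+\|_\infty$. Eq.~\eqref{eq:compare} gives $V_t-V_{t+D}\le b_t$. Therefore $b_{t+1}\le\gamma b_t$ for finite $m$, and $b_t\le\gamma b_t$ for $m=\infty$. In both cases $\sum_tb_t<\infty$. As $B=\sup_t\|Q_t\|_\infty$ is finite, $Q_t$ converges along each residue class modulo $D$.

Next, we show that $\max_au_t(a)-y_t\to0$. In Theorem~\ref{th:mpi}, $u_t$ converges, and this is consistency. In the two other cases, the actor has fading memory and Eq.~\eqref{eq:compare} holds for arbitrary inputs. Given $k$, replace all the inputs before time $k$ by $e_{g_k}$, and call $y'$ the resulting output. Then $y'_k=\max_au_k(a)$; for $m=1$, this uses that the actor sees only greedy actions. For every $j\ge1$, it follows that
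\[
y_{k+jD}\ \ge\ y'_{k+jD}-B\,\omega(jD)\ \ge\ \max_au_k(a)-\sum_{l\ge k}b_l-B\,\omega(jD).
\]
For fixed $j$, we have $u_{k+jD}-u_k\to0$. So $\limsup_k(\max_au_k(a)-y_k)\le B\,\omega(jD)$, and we let $j\to\infty$.

Consequently, $Q_{t+1}-T_\star Q_t\to0$ for finite $m$, and $Q_t-T_\star Q_t\to0$ for $m=\infty$. As $T_\star$ is a contraction, $Q_t\to q_\star$. Then $\ip{\pi_k}{q_\star}\to v_\star$, and
\[
v_\star-v_{\pi_k}=(I-\gamma P_{\pi_k})^{-1}\big(v_\star-\ip{\pi_k}{q_\star}\big)
\]
tends to $0$. \qed

\section{Remaining proofs}

\begin{proof}[Proof of Proposition~\ref{prop:cold}]
The actor fails the criterion of Theorem~\ref{th:mpi} or~\ref{th:vi}, so Sec.~\ref{app:nec} gives the hypothesis of Lemma~\ref{lem:lift}. In each beating probe, add a small positive amount to the greedy action at each observed time. The policies do not change, and the probe still beats the same vector. We may thus assume that, in the finitely many probes of Eq.~\eqref{eq:ball}, the greedy action leads by at least some $\Delta>0$ at observed times. Let $B=\max_{i,t,a}|u^i_t(a)|$.

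Set $\gamma=1-b\delta$. Then $\kappa\gamma^{n+1}\ge(1-b)^{n+1}/(1+nb)$, so one small $b>0$ ensures Eq.~\eqref{eq:gamma} for all $\delta\in(0,1]$. The constants $\Delta$, $B$ and $b$ do not depend on $\delta$.

Let $(Q,V,\pi)$ be the periodic run. Let $(\hat Q,\hat V,\hat\pi)$ be the run with errors, started from any past and from $\hat Q_0(s,\cdot)=V_0(s)\mathbf 1$. Write $E_t=\hat Q_t-Q_t$. As $\hat V_0=V_0$, we have $\|E_1\|_\infty\le\epsilon$. For $t\ge1$ in block $k$,
\[
\hat V_t-V_t=\ip{\hat\pi_{k+1}}{E_t}+\xi_t,\qquad \xi_t=\ip{\hat\pi_{k+1}-\pi_{k+1}}{Q_t}.
\]
The vector $\xi_t$ vanishes on relay states, and any transition enters a decision state with probability at most $\delta$. So $\|P\xi_t\|_\infty\le\delta\|\xi_t\|_\infty$. If the two runs have the same greedy actions in decision states at iterations $1,\dots,k$, then
\[
\|E_{t+1}\|_\infty\le\gamma\|E_t\|_\infty+\delta B\,\omega(k)+\epsilon .
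\]
As $\omega$ is nonincreasing and at most $2$, this gives, for any $L$ and all $1\le t\le m(k+1)$,
\[
\|E_t\|_\infty\le2\delta BmL+\frac{B\,\omega(L)}{b}+\frac{\epsilon}{1-\gamma}.
\]
Choose $L$, then $\delta$, then $\epsilon$, so that the right-hand side is less than $\Delta/2$. By induction from $k=0$, the greedy actions agree at all iterations $k\ge1$. Hence $\hat\pi_k-\pi_k\to0$ in decision states, and $\limsup_k\|v_\star-v_{\hat\pi_k}\|_\infty>0$.

Finally, replace $r(s,a)$ by $r(s,a)+\gamma(PV_0)(s,a)-V_0(s)$, as in reward shaping~\cite{ng}. This subtracts $V_0(s)$ from the value of every policy. The run of the new MDP from $q_0=0$ is $\hat Q_t(s,a)-V_0(s)$, with the same policies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mix}]
The mixture is consistent and greedy-based, with $\omega(L)\le2\sum_{j\ge L}w_j$. For a greedy-based actor, Eq.~\eqref{eq:improve} is equivalent to $\pi_{k+d}(a)\le\pi_k(a)$ for all $a\ne g_k$. Indeed, this condition is clearly sufficient, and necessity follows by letting $u_k(a)\to-\infty$.

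The times at which $a$ is greedy can be chosen freely, except for time $k$. The condition therefore holds if and only if no time other than $k$ has more weight in $\pi_{k+d}$ than in $\pi_k$. This means that $w_j=0$ for $j<d-1$, and $w_{j+d}\le w_j$ for $j\ge0$. In the same way, Eq.~\eqref{eq:exchange} means that $w_j=0$ for $0<j<d$, and $w_{j+d}\le w_j$ for $j\ge1$. We conclude with Theorems~\ref{th:mpi}, \ref{th:pi} and~\ref{th:vi}.
\end{proof}

\end{document}
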